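\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,enumerate}
\biboptions{authoryear}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\KL{\mathcal{KL}}
\def\Ki{\mathcal{K}_{\infty}}
\def\F{\mathcal{F}}
\def\id{\mathrm{id}}
\def\mer{\hfill$\circ$}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{claim}{Claim}
\newdefinition{defin}[teo]{Definition}
\newdefinition{as}{Assumption}
\newdefinition{rem}{Remark}
\newproof{proof}{\textbf{Proof}}
\renewcommand{\qed}{\hfill$\blacksquare$}

\begin{document}
\begin{frontmatter}

\title{The iISS Gains Implied by Strong ISS for Time-Varying Impulsive Systems with Globally Lipschitz Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For sufficiently regular impulsive systems, strong input-to-state stability (ISS) is known to imply strong integral ISS (iISS) with some gain. We ask which gains are guaranteed. We consider time-varying systems whose flow map is globally Lipschitz in the state and grows at most linearly in the input, and whose jumps have a global concave modulus of continuity. When this modulus dominates the expansion allowed for the flow in unit time, the answer is a series test that is necessary and sufficient up to constants in the ISS data. For ISS estimates with polynomial overshoot, exponential decay and linear gain, we find the critical exponents. Lipschitz jumps lead to an $L^p$ threshold, which can be twice that of nonimpulsive systems even if the jumps are nonexpansive. H\"older jumps can make every power gain insufficient.
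\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Input-to-state stability (ISS) bounds the state of a system in terms of the amplitude of its input \citep{son89}. Integral ISS (iISS) bounds it in terms of an energy $\int\chi(|u|)$ \citep{son98}. The function $\chi$, called the iISS gain, decides which disturbances the second bound covers. If $\chi(s)=s^2$, for instance, it covers all square-integrable ones, whereas a rapidly growing $\chi$ admits large input values only for extremely short times.

That ISS implies iISS was proved for time-invariant systems by \citet{son98}, and for time-varying and switched systems by \citet{hm19a}. For impulsive systems, both properties were studied by \citet{hlt08}. \citet{hm19b} established the implication for their strong versions, in which the transient decays with the number of jumps as well as with time, as it does for hybrid systems \citep{ct09}. More recently, \citet{hlrm25} showed that, under suitable assumptions, ISS of a nonimpulsive time-varying system yields a dissipation-form Lyapunov function and a bound in terms of input power.

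These results provide one gain, which may be far from the best. The gain built in the proof of Theorem~4.3 of \citet{hm19b} grows at least exponentially even for $\dot x=-x+u$, where $\chi(s)=s$ suffices. Gains that match the growth of the dynamics in the input are available for suitable perturbations of exponentially stable linear impulsive systems \citep{mh21}, and quadratic gains can be reached if nonlinear changes of coordinates are allowed \citep{kd14}. On the negative side, globally asymptotically stable systems can be destabilized by integrable additive disturbances \citep{sk03,th04}. We know of no work that addresses the following question: \emph{given an ISS estimate and the regularity of the flow and jump maps, exactly which functions are guaranteed to be iISS gains?}

This paper answers the question for flows that are globally $L$-Lipschitz in the state and grow at most linearly in the input, and for jumps having a global concave modulus of continuity $\eta$ with $\eta(s)\ge e^Ls$. Let $\rho$ be the ISS gain, and let $N_k$ be the time, jumps included, after which the transient bound from amplitude $2^k$ is below $2^k/4$. For convex $\chi$, the criterion is the divergence of
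\[
 \sum_k N_k\,\frac{\chi(\rho^{-1}(2^k))}{\rho^{-1}(2^k)}\,
 \big(\underbrace{\eta^{-1}\circ\cdots\circ\eta^{-1}}_{N_k\text{ times}}\big)(2^k).
\]
It is necessary and sufficient up to a constant factor in $\rho$ and an additive constant in $N_k$, both depending only on $L$. Theorem~\ref{thm:main} gives the precise statement, which covers nonconvex $\chi$ as well. For nonimpulsive systems and $N_k$ with bounded increments, the same test holds with $e^{L/2}s$ in place of $\eta(s)$.

As an application, suppose that the ISS estimate has polynomial overshoot, exponential decay at a rate less than $L$, and linear gain, so that the settling time from amplitude $r$ is $\kappa\log r+O(1)$. Then $\chi(s)=s^p$ is guaranteed to be an iISS gain if and only if
\begin{align*}
 p&\ge\max\{1,\kappa L/2\} &&\text{without impulses,}\\
 p&\ge\max\{1,\kappa L,\kappa\log A\} &&\text{with $A$-Lipschitz jumps, $A\ge1$.}
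\end{align*}
The factor $1/2$ comes from running the flow backward in time, and it is lost even for jumps that increase no distance. For H\"older jumps and large $\kappa$, the threshold lies among the gains $\exp(s^p)-1$, and we compute it too (Theorem~\ref{thm:exp}).

We take from \citet{hm19a,hm19b} the idea of comparing a trajectory with the one generated by a truncated input, and the argument that leads from boundedness to iISS. In \citet{hm19b}, the gain is made so large that the available energy cannot spoil the comparison on any settling interval at a high enough amplitude. Near the threshold the comparison does fail repeatedly. We therefore count the failures that a large excursion requires and add up their costs. A scalar construction shows that this count is optimal.

Section~\ref{sec:systems} fixes the class of systems and the stability notions. Section~\ref{sec:test} contains the series test, and Section~\ref{sec:exponents} the critical exponents. The auxiliary results are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusions} concludes.

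\textbf{Notation.} $\N$ and $\N_0$ are the positive and the nonnegative integers, $|\cdot|$ is the Euclidean norm, $[y]_+:=\max\{y,0\}$, and $\log$ is the natural logarithm. Throughout, $r_k:=2^k$. The class $\Ki$ consists of the increasing homeomorphisms of $[0,\infty)$, and $\id$ is the identity. We write $\beta\in\KL$ if each $\beta(\cdot,t)$ is in $\Ki$ and each $\beta(r,\cdot)$ is nonincreasing with limit zero. For $\eta\in\Ki$ and $i\in\Z$, $\eta^{[i]}$ is the $i$-th iterate of $\eta$, negative $i$ referring to iterates of $\eta^{-1}$. We write $X_k\asymp Y_k$ if $X_k/Y_k$ lies between two positive constants for all large $k$.

\section{Impulsive Systems and Their Gains}
\label{sec:systems}

\subsection{Impulsive systems with inputs}

We work with systems of the form
\begin{subequations}
\label{eq:sys}
\begin{align}
 \dot x(t)&=f(t,x(t),u(t)), && t\notin\gamma,\\
 x(t)&=G(t,x(t^-),u(t)), && t\in\gamma,
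\end{align}
\end{subequations}
where $t\ge0$ and the state and input are finite-dimensional. The set $\gamma\subset(0,\infty)$ of impulse times has finitely many points in each bounded interval, and the system is \emph{nonimpulsive} if $\gamma=\emptyset$. The map $f(t,\xi,\mu)$ is measurable in $t$ and continuous in $(\xi,\mu)$, and $f(t,0,0)=G(t,0,0)=0$. In the notation of \citet{hm19b}, $G(t,\xi,\mu)=\xi+g(t,\xi,\mu)$.

Inputs are everywhere defined, measurable and locally essentially bounded. A solution starting at $t_0$ is right-continuous, solves the flow equation in the sense of Carath\'eodory between impulse times, and jumps at the points of $\gamma\cap(t_0,\infty)$. The \emph{length} of an interval $(s,t]$, jumps included, is
\[
 \theta(s,t):=t-s+\#\big(\gamma\cap(s,t]\big).
\]

\subsection{Stability definitions}

For an interval $I$ and $\chi,\tilde\chi\in\Ki$, put
\begin{align*}
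 \|u_I\|_\infty&:=\max\Big\{\operatorname*{ess\,sup}_{t\in I}|u(t)|,\ \sup_{t\in\gamma\cap I}|u(t)|\Big\},\\
 \|u_I\|_{\chi,\tilde\chi}&:=\int_I\chi(|u(t)|)\,dt+\sum_{t\in\gamma\cap I}\tilde\chi(|u(t)|).
\end{align*}
The subscript $I$ is omitted if $I=[0,\infty)$.

\begin{defin}
A family $\F$ of systems \eqref{eq:sys}, each with its own $(\gamma,f,G)$, is
\begin{enumerate}[a)]
\item \emph{strongly ISS} if, for some $\beta\in\KL$ and $\rho\in\Ki$,
\begin{equation}
\label{eq:iss}
 |x(t)|\le\beta\big(|x(t_0)|,\theta(t_0,t)\big)+\rho\big(\|u_{(t_0,t]}\|_\infty\big);
\end{equation}
\item \emph{strongly iISS with gain $(\chi,\tilde\chi)$} if, for some $\tilde\beta\in\KL$ and $\alpha\in\Ki$,
\[
 \alpha(|x(t)|)\le\tilde\beta\big(|x(t_0)|,\theta(t_0,t)\big)+\|u_{(t_0,t]}\|_{\chi,\tilde\chi}.
\]
\end{enumerate}
Each estimate is required for all members of $\F$, all inputs, all solutions and all $t\ge t_0\ge0$. We call $\chi$ a \emph{flow gain} of $\F$ if b) holds for some $\tilde\chi$.
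\end{defin}

A single system is regarded as a family with one member. Only the following part of the information in \eqref{eq:iss} will matter.

\begin{defin}
Let $\rho\in\Ki$ and let $N=(N_k)_{k\in\N_0}$ be a nondecreasing sequence in $\N$. A family has \emph{ISS data $(\rho,N)$} if it satisfies \eqref{eq:iss} with this $\rho$ and with some $\beta\in\KL$ such that
\begin{equation}
\label{eq:settle}
 \beta(r_k,N_k)\le r_k/4\quad\text{for all sufficiently large }k.
\end{equation}
\end{defin}

Every strongly ISS family has ISS data. The integer $N_k$ plays the role of the time $T_r$ in the proof of Theorem~4.3 of \citet{hm19b}.

\section{A Series Test for iISS Gains}
\label{sec:test}

\subsection{Assumptions and statement}

Fix $L>0$ and a concave $\eta\in\Ki$.

\begin{as}
\label{as:reg}
There is $K>0$ such that every member of the family satisfies, for all $\xi,\zeta,\mu$,
\begin{align*}
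 |f(t,\xi,\mu)-f(t,\zeta,\mu)|&\le L|\xi-\zeta|, && t\ge0,\\
 |f(t,\xi,\mu)-f(t,\xi,0)|&\le K|\mu|, && t\ge0,\\
 |G(t,\xi,\mu)-G(t,\zeta,\mu)|&\le\eta(|\xi-\zeta|), && t\in\gamma.
\end{align*}
\end{as}

Solutions are then unique and exist for all future times. The bounds are global, whereas those in Assumption~3 of \citet{hm19b} are local. On the other hand, no regularity of $G$ in the input is required.

We treat two settings together, and attach a function $\omega$ to each.
\begin{enumerate}
\item[(I)] The impulse times are arbitrary and $\eta\ge e^L\id$. We set $\omega:=\eta$.
\item[(N)] The systems are nonimpulsive. The condition on $G$ is void, and we set $\eta:=e^L\id$ and $\omega:=e^{L/2}\id$.
\end{enumerate}
Given $\chi\in\Ki$ and ISS data $(\rho,N)$, define for $b>0$ and $j\in\Z$
\begin{equation}
\label{eq:S}
 w(b):=\inf_{s\ge b}\frac{\chi(s)}{s},\qquad
 S_j:=\sum_{k=0}^\infty N_k\,w\big(\rho^{-1}(r_{k+j})\big)\,\omega^{[j-N_k]}(r_k).
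\end{equation}
The function $w$ is nondecreasing, and it is either everywhere positive or identically zero. If $\chi$ is convex, then $w(b)=\chi(b)/b$. The sum $S_j\in[0,\infty]$ is nondecreasing in $j$.

\begin{teo}
\label{thm:main}
Consider setting (I) or (N). Let $\chi,\rho\in\Ki$, let $N$ be a nondecreasing sequence in $\N$, and put $J:=9+\lceil28/L\rceil$.
\begin{enumerate}[a)]
\item Suppose that $S_{-J}=\infty$ and, in setting (N), that $\sup_k(N_{k+1}-N_k)<\infty$. Then every family that satisfies Assumption~\ref{as:reg} and has ISS data $(\rho,N)$ is strongly iISS with gain $(\chi,\tilde\chi)$, for every $\tilde\chi\in\Ki$.
\item Suppose that $S_J<\infty$ and $N_k\to\infty$. Then there is a scalar system that satisfies Assumption~\ref{as:reg}, has ISS data $(\rho,N)$, and has an unbounded solution for an input $v$ with $v=0$ on $\gamma$ and $\int_0^\infty\chi(|v|)<\infty$. In particular, $\chi$ is not a flow gain of this system.
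\end{enumerate}
\end{teo}

The $k$-th term of \eqref{eq:S} is the energy needed to carry the state from amplitude $r_k$ to $r_{k+1}$. Its last factor is the smallest perturbation that can grow to size $r_k$ within one settling time. To escape the ISS estimate, this perturbation must come from input values above $\rho^{-1}(r_k)$, which gives the factor $w$. Finally, about $N_k$ such perturbations are needed.

The shift between $S_{-J}$ and $S_J$ disappears in the following two situations.

\begin{cor}
\label{cor:iff}
Consider setting (I) or (N), and only families satisfying Assumption~\ref{as:reg}. Let $N_k\to\infty$, with bounded increments in setting (N).
\begin{enumerate}[a)]
\item $\chi$ is a flow gain of every family that has ISS data $(2^i\rho,N+i)$ for some $i\in\N_0$ if and only if $S_j=\infty$ for all $j\in\Z$.
\item Let $\omega=A\,\id$, and let $w(\rho^{-1}(2r))\le C\,w(\rho^{-1}(r))$ for some $C$ and all large $r$. Then $\chi$ is a flow gain of every family with ISS data $(\rho,N)$ if and only if
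\[
 \sum_k N_k\,A^{-N_k}\,r_k\,w\big(\rho^{-1}(r_k)\big)=\infty .
\]
\end{enumerate}
\end{cor}
\begin{proof}
The series $S_j$ for the data $(2^i\rho,N+i)$ converges exactly when $S_{j-i}$ for the data $(\rho,N)$ does. In b), all the $S_j$ converge or diverge together. Both statements thus follow from Theorem~\ref{thm:main}.\qed
\end{proof}

\subsection{Preliminary results}

The three results in this subsection are proved in Section~\ref{sec:proofs}. The first replaces the generalized Gronwall inequality of \citet[Lemma~3.2]{hm19b}. Concavity gives a bound that is affine in a discounted input energy, even if the jumps are not Lipschitz.

\begin{lema}
\label{lem:comp}
Let Assumption~\ref{as:reg} and \eqref{eq:iss} hold, with $\eta\ge e^L\id$ and $w>0$. Let $x$ be a solution on $[s,t]$ with input $u$, let $M\ge\theta(s,t)$ be an integer, and let $b>0$ satisfy $|u|\le b$ on $\gamma\cap(s,t]$. Then, for every $\varepsilon>0$ and every $\zeta$ with $|x(s)-\zeta|\le\varepsilon$,
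\begin{multline*}
 |x(t)|\le\beta\big(|\zeta|,\theta(s,t)\big)+\rho(b)\\
 +\eta^{[M]}(\varepsilon)\left[1+\frac{K}{\varepsilon\,w(b)}\int_s^te^{-L\theta(s,\sigma)}\chi(|u(\sigma)|)\,d\sigma\right].
\end{multline*}
\end{lema}

The second says that iISS follows once inputs of bounded energy give bounded states. This principle is due to \citet{asw00}, and was extended to time-varying and impulsive systems by \citet{hm18,hm19b}. We need a version in which the gain is not enlarged.

\begin{lema}
\label{lem:iiss}
Let a strongly ISS family satisfy Assumption~\ref{as:reg} with $\eta\ge e^L\id$, and let $w>0$. Let $\Phi(E)$ be the supremum of $|x(t)|$ over all members, all $t\ge t_0\ge0$, and all solutions with $|x(t_0)|\le E$ and $\|u\|_{\chi,\tilde\chi}\le E$. If $\Phi(E)<\infty$ for all $E>0$, then the family is strongly iISS with gain $(\chi,\tilde\chi)$.
\end{lema}

The third supplies the counterexamples. For use in Section~\ref{sec:exponents}, it includes one more setting.
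\begin{enumerate}
\item[(P)] $\gamma=h\N$ for some $h\in\N$, and $\eta=\id$. We set $\omega:=e^L\id$.
\end{enumerate}
Put $\vartheta(s,t):=t-s$ in setting (P). In settings (I) and (N), put $\vartheta:=\theta$ and $h:=0$. In all settings, let $C_0:=h+4+15/L$.

\begin{prop}
\label{prop:ex}
Consider setting (I), (N) or (P). Let $\chi,\rho\in\Ki$, and let $(P_k)$ be a nondecreasing unbounded sequence in $\N$, defined for large $k$, such that
\begin{equation}
\label{eq:conv}
 \sum_kP_k\,w\big(\rho^{-1}(r_{k+5})\big)\,\omega^{[-P_k]}(r_{k+2})<\infty .
\end{equation}
Then there are $k_*\in\N$ and a scalar system satisfying Assumption~\ref{as:reg} with $K=1$, with the following properties.
\begin{enumerate}[i)]
\item Whenever $t\ge s$, $k\ge k_*$ and $|x(s)|\le r_k$,
\begin{equation}
\label{eq:exiss}
 |x(t)|\le24e^L|x(s)|\,e^{-L[\vartheta(s,t)-P_{k+3}-C_0]_+}+\rho\big(\|u_{(s,t]}\|_\infty\big).
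\end{equation}
\item Some input $v$ with $v=0$ on $\gamma$ and $\int_0^\infty\chi(|v|)<\infty$ generates an unbounded solution.
\end{enumerate}
\end{prop}

We will sample a solution $x$ that starts at $t_0$ at the times
\[
 s_n:=\min\{t\ge t_0:\theta(t_0,t)\ge n\},\qquad x_n:=x(s_n),\qquad n\in\N_0 .
\]
The function $\theta(t_0,\cdot)$ is increasing and right-continuous, with jumps of size one. Hence $s_n\to\infty$, $n\le\theta(t_0,s_n)\le n+1$, and
\begin{equation}
\label{eq:samples}
 n'-n-1\le\theta(s_n,s_{n'})\le n'-n+1\qquad\text{for }n\le n'.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

a) Since $S_{-J}=\infty$, we have $w>0$. Put
\[
 M_k:=N_k+1,\qquad w_k:=w\big(\rho^{-1}(r_k/4)\big),\qquad c_k:=w_k\,\omega^{[-M_k-1]}(r_k/8).
\]
As $\omega\ge e^{L/2}\id$, we have $\omega^{[2-J]}(r_k)\le r_k/8$. Therefore
\begin{equation}
\label{eq:div}
 \sum_kM_kc_k\ge S_{-J}=\infty .
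\end{equation}
We call the indices $k$ \emph{levels}. The iterates of $\omega^{-1}$ are convex and vanish at zero, so $c_k\le2^{k-l}c_l$ if $k\le l$ and $M_k=M_l$. To \emph{thin} a finite set of levels means to keep, for each value of $M_k$ occurring in it, only the largest level with that value. Thinning therefore reduces $\sum c_k$ and $\sum M_kc_k$ by a factor of at most two.

Fix $\tilde\chi\in\Ki$ and $E>0$. Let $x$ be a solution of any member of the family, with $|x(t_0)|\le E$ and $\|u\|_{\chi,\tilde\chi}\le E$. By Lemma~\ref{lem:iiss}, it suffices to bound $|x|$ by a number that does not depend on the member or on the solution. In the rest of this part, $C$ denotes constants that depend only on $L$, $K$, $\eta$ and, in setting (N), on an integer $B\ge1$ that bounds the increments of $N$.

At impulse times, $|u|\le b:=\tilde\chi^{-1}(E)$. Let $R_E:=\max\{1,E,\rho(b),KE/w(b)\}$, and let $a$ be the least integer with $2^a\ge1+2\eta(1)^2$. Apply Lemma~\ref{lem:comp} with $\zeta=0$, $M=2$ and $\varepsilon=\max\{|x_n|,R_E\}$. Since $\eta(y)\le\eta(1)y$ for $y\ge1$, we obtain
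\begin{equation}
\label{eq:speed}
 |x(t)|\le2^a\max\{|x_n|,R_E\}\qquad\text{for }t\in[s_n,s_{n+1}].
\end{equation}
Choose $k_0$ such that $r_{k_0}\ge4\max\{R_E,\beta(E,0)\}$ and \eqref{eq:settle} holds for all $k\ge k_0$. Fix $k_1\ge k_0$. All levels below lie in $[k_0,k_1]$.

Define the local energy
\[
 D(y):=\int_{t_0}^\infty e^{-L|\theta(t_0,\sigma)-y|}\chi(|u(\sigma)|)\,d\sigma,\qquad y\in\R .
\]
Summing under the integral sign gives
\begin{equation}
\label{eq:Dsum}
 \sum_{m\in\frac12\Z}D(m+y)\le CE\qquad\text{for all }y\in\R .
\end{equation}
Suppose that $n\le n'$, $\beta(|x_n|,\theta(s_n,s_{n'}))\le r_k/4$ and $|x_{n'}|>3r_k/4$. Then
\begin{equation}
\label{eq:key}
 Ke^LD(n)\ge w_k\,\eta^{[n-n'-1]}(r_k/8).
\end{equation}
To see this, apply Lemma~\ref{lem:comp} on $[s_n,s_{n'}]$ with $\zeta=x_n$, input bound $\rho^{-1}(r_k/4)$, $M=n'-n+1$ and $\varepsilon=\eta^{[-M]}(r_k/8)$. The integral there is at most $e^LD(n)$. If \eqref{eq:key} failed, we would get $|x_{n'}|\le r_k/4+r_k/4+2r_k/8$.

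The \emph{crossings} of level $k$ are the elements of
\[
 U_k:=\big\{n\in\N_0:\ |x_n|\le3r_k/4<|x_{n+M_k}|\big\}.
\]
A single burst of input may contribute to crossings of many levels. The main step is to show that their costs can nevertheless be added.

\begin{claim}
\label{cl:cost}
$\sum_{k=k_0}^{k_1}c_k\,\#U_k\le CE$.
\end{claim}

\textbf{Proof of Claim~\ref{cl:cost} in setting (I):}
Fix $n$ and thin the set $\{k:n\in U_k\}$, obtaining levels $l_0<l_1<\cdots$ along which $M_{l_j}$ is strictly increasing. Given $j$, let $i:=\lfloor j/(a+1)\rfloor$ and $j':=j-i$, so that $j'\ge ai$. By \eqref{eq:speed} and the strict monotonicity of $l_j$ and $M_{l_j}$,
\[
 |x_{n+i}|\le2^{ai}r_{l_0}\le r_{l_{j'}},\qquad M_{l_j}-i\ge M_{l_{j'}} .
\]
By \eqref{eq:samples}, the interval between the samples $n+i$ and $n+M_{l_j}$ has length at least $N_{l_{j'}}$. By \eqref{eq:settle}, inequality \eqref{eq:key} thus applies to these two samples at level $l_j$, and gives
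\[
 Ke^LD(n+i)\ge w_{l_j}\,\eta^{[i-M_{l_j}-1]}(r_{l_j}/8)\ge e^{Li}c_{l_j}.
\]
Each $i$ comes from at most $a+1$ values of $j$. Hence
\[
 \sum_{k:\,n\in U_k}c_k\le C\sum_{i=0}^\infty e^{-Li}D(n+i).
\]
Summing over $n$ and using \eqref{eq:Dsum} proves the claim.\mer

\textbf{Proof of Claim~\ref{cl:cost} in setting (N):}
Here $s_n=t_0+n$. We first derive a two-sided version of \eqref{eq:key}. Suppose that $k'\le k$, $n'-n\ge N_{k'}$, $|x_n|\le3r_{k'}/4$ and $|x_{n'}|>3r_k/4$. Then, for every real $y\in[n,n']$,
\begin{equation}
\label{eq:key2}
 KD(y)\ge\frac{w_k}{4}\min\big\{r_{k'}e^{-L(y-n)},\ r_ke^{-L(n'-y)}\big\}.
\end{equation}
Indeed, let $\bar u$ equal $u$ where $|u|\le\rho^{-1}(r_k/4)$, and zero elsewhere. Solve $\dot z=f(t,z,\bar u)$ on $[s_n,s_{n'}]$, in both time directions, from $z(t_0+y)=x(t_0+y)$. We have $|f(t,\xi,u)-f(t,\xi,\bar u)|\le K\chi(|u|)/w_k$, so Gronwall's inequality yields
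\[
 |z(s_n)-x_n|\le\frac{K}{w_k}e^{L(y-n)}D(y),\qquad
 |z(s_{n'})-x_{n'}|\le\frac{K}{w_k}e^{L(n'-y)}D(y).
\]
If \eqref{eq:key2} failed, then $|z(s_n)|\le r_{k'}$, and \eqref{eq:iss} would give $|z(s_{n'})|\le r_k/2$. This would imply $|x_{n'}|\le3r_k/4$, a contradiction.

We now group the crossings by their midpoints. Fix $m\in\frac12\Z$ and thin the set $\{k:m-M_k/2\in U_k\}$, assumed nonempty. Let $l^*$ maximize $c_k$ over the thinned set. For any $l$ in that set, put
\[
 l_-:=\min\{l,l^*\},\qquad l_+:=\max\{l,l^*\},\qquad H:=M_{l_+}-M_{l_-}.
\]
Let $\epsilon:=\min\{1/2,(\log2)/(4BL)\}$, and choose
\[
 n=m-\frac{M_{l_-}}2,\quad n'=m+\frac{M_{l_+}}2,\quad
 k'=l_-+\Big\lfloor\frac{H}{2B}\Big\rfloor,\quad k=l_+,\quad y=m+\epsilon H .
\]
Since $H\le B(l_+-l_-)$, we have $k'\le k$. Also $N_{k'}\le N_{l_-}+H/2\le n'-n$ and $y\in[n,n']$, so \eqref{eq:key2} applies. As $r_{k'}\ge\frac12e^{2L\epsilon H}r_{l_-}$ and $w_{l_+}\ge w_{l_-}$, it gives
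\[
 KD(m+\epsilon H)\ge e^{L\epsilon H}\min\{c_{l_-},c_{l_+}\}=e^{L\epsilon H}c_l .
\]
Each integer $H$ comes from at most two levels $l$. Hence
\[
 \sum_{k:\,m-M_k/2\in U_k}c_k\le C\sum_{H=0}^\infty e^{-L\epsilon H}D(m+\epsilon H).
\]
Summing over $m$ and using \eqref{eq:Dsum} proves the claim.\mer

\begin{claim}
\label{cl:count}
If $\sup_t|x(t)|>2^{a(M_{k_1}+1)}r_{k_1}$, then $\sum_{k=k_0}^{k_1}M_kc_k\le CE$.
\end{claim}

\textbf{Proof of Claim~\ref{cl:count}:}
By \eqref{eq:speed}, there is $n^*$ with $|x_{n^*}|>2^{aM_{k_1}}r_{k_1}$. Using \eqref{eq:speed} again, together with $|x_0|\le r_{k_1}$, we find that $n^*>M_{k_1}$ and
\begin{equation}
\label{eq:high}
 |x_n|>r_{k_1}\qquad\text{for }n^*-M_{k_1}\le n\le n^*.
\end{equation}

Call a level $k$ \emph{early} if $|x_n|>3r_k/4$ for some $n\le M_k/4$. Since $\beta(E,0)\le r_k/4$, inequality \eqref{eq:key} applies to the samples $0$ and $n$. In either setting, it gives
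\[
 Ke^LE\ge w_k\,\eta^{[-n-1]}(r_k/8)\ge e^{LM_k/4-L/2}c_k .
\]
After thinning, the sum of $M_kc_k$ over the early levels is thus bounded by a constant times $E\sum_{M\ge1}Me^{-LM/4}$, and hence by $CE$.

Now let $k$ be a level that is not early, and let $0\le n\le M_k/4$. Along the progression $n+M_k\N_0$, the norm of the state is initially at most $3r_k/4$. By \eqref{eq:high}, it later exceeds that value. Each of these disjoint progressions therefore contains a crossing, so $\#U_k\ge M_k/4$. Claim~\ref{cl:cost} then bounds the sum over these levels.\mer

By \eqref{eq:div}, we can choose $k_1$, independently of the member and of the solution, so that the conclusion of Claim~\ref{cl:count} is false. Hence $\Phi(E)\le2^{a(M_{k_1}+1)}r_{k_1}$, and Lemma~\ref{lem:iiss} completes the proof of a).

b) Let $C_1:=\lceil C_0+1+(\log96)/L\rceil$ and, for large $k$, $P_k:=N_{k-4}-C_1$. Let $i:=\lceil(2\log64)/L\rceil$. Then $r_{l+6}\le\omega^{[i]}(r_l)$ and $C_1+i\le J$. It follows that the term of index $k=l+4$ in \eqref{eq:conv} is at most the term of index $l$ in $S_J$. Thus Proposition~\ref{prop:ex} applies.

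Take a continuous nondecreasing function $T$, constant on $[0,r_{k_*}]$, with $T(r_k)=P_{k+4}+C_0$ for $k\ge k_*$. Using \eqref{eq:exiss} with the least admissible $k$, we see that the system satisfies \eqref{eq:iss} with
\[
 \beta(r,t):=24e^L\,r\,e^{-L[t-T(r)]_+}.
\]
The choice of $C_1$ gives \eqref{eq:settle}, and item ii) of the proposition gives the unbounded solution.\qed

\begin{rem}
For any $\chi$ and $\rho$, the series $S_J$ converges if $N$ grows fast enough. The resulting system has the linear overshoot $\beta(r,0)=24e^Lr$. Hence no flow gain can be deduced from $L$, $K$, $\rho$ and the overshoot alone, even for scalar nonimpulsive systems.\mer
\end{rem}

\section{Critical Exponents}
\label{sec:exponents}

Fix $\kappa>0$ and $0<\lambda<L$. Let $\mathcal C(\eta)$ be the class of families that satisfy Assumption~\ref{as:reg} and, for some constant $C$, the estimate
\begin{equation}
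\label{eq:poly}
 |x(t)|\le C|x(t_0)|\big(1+|x(t_0)|\big)^{\kappa\lambda}e^{-\lambda\theta(t_0,t)}+C\|u_{(t_0,t]}\|_\infty .
\end{equation}
Let $\mathcal C_\emptyset$ be the corresponding class of nonimpulsive families.

\begin{teo}
\label{thm:exp}
Let $p>0$.
\begin{enumerate}[a)]
\item The function $s^p$ is a flow gain of every family in $\mathcal C_\emptyset$ if and only if $p\ge\max\{1,\kappa L/2\}$.
\item Let $A\ge1$. The function $s^p$ is a flow gain of every family in $\mathcal C(A\,\id)$ if and only if $p\ge\max\{1,\kappa L,\kappa\log A\}$. If $p<\kappa L$, there is a counterexample with $1$-Lipschitz jumps and $\gamma=h\N$ for every sufficiently large $h\in\N$.
\item Let $\eta(s)=As+s^\nu$, with $A\ge e^L$, $0<\nu<1$ and $\kappa\log A>1$. The function $\exp(s^p)-1$ is a flow gain of every family in $\mathcal C(\eta)$ if and only if
\[
 p>p_*:=\Big(\kappa-\frac1{\log A}\Big)\log\frac1\nu .
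\]
Moreover, some system in $\mathcal C(\eta)$ has an unbounded solution for an input that lies in every $L^p$ with $p<\infty$.
\end{enumerate}
\end{teo}

\begin{proof}
A family satisfying \eqref{eq:poly} has ISS data $\rho=C\,\id$ and $N_k=N_0+\lceil\kappa\log r_k\rceil$ for a suitable $N_0$. This sequence has bounded increments, so Theorem~\ref{thm:main}a) is available.

For the counterexamples we use Proposition~\ref{prop:ex} with a linear $\rho$ and $P_k:=\lceil\kappa'\log r_k\rceil$. Here $\kappa':=\kappa$ in settings (I) and (N), and $\kappa':=\kappa h/(h+1)$ in setting (P). Put $\lambda':=\kappa\lambda/\kappa'$, and in setting (P) take $h$ so large that $\lambda'\le L$. Then $e^{-L[y]_+}\le e^{-\lambda'y}$ for all real $y$. We also have $\lambda'\vartheta\ge\lambda(\theta-1)$; in setting (P) this follows from $\theta(s,t)\le(1+1/h)(t-s)+1$. Finally, for the least $k\ge k_*$ with $|x(s)|\le r_k$, the number $e^{\lambda'P_{k+3}}$ is at most a constant times $(1+|x(s)|)^{\kappa\lambda}$. Hence \eqref{eq:exiss} implies \eqref{eq:poly}, and it remains only to examine the series.

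a), b) Let $\chi(s)=s^p$. If $p<1$, then $w=0$ and \eqref{eq:conv} holds in every setting. Let $p\ge1$, so that $w(b)=b^{p-1}$. For $\omega=e^\ell\id$, the terms of $S_{-J}$ and of \eqref{eq:conv} are, respectively,
\[
 \asymp k\,r_k^{\,p-\kappa\ell}\qquad\text{and}\qquad\asymp k\,r_k^{\,p-\kappa'\ell}.
\]
The first series diverges if $p\ge\kappa\ell$, and the second converges if $p<\kappa'\ell$. Setting (N), where $\ell=L/2$, gives a). Setting (I), with $\ell=\max\{L,\log A\}$, gives sufficiency in b), and also necessity if $A\ge e^L$. If $p<\kappa L$, then $p<\kappa'L$ for all large $h$, and setting (P) gives the remaining assertions of b).

c) We estimate the iterates $y_n:=\eta^{[-n]}(y_0)$ for large $y_0$. Let $n_0$ be the first index with $y_{n_0}\le1/2$, so that $y_{n_0}>\eta^{-1}(1/2)$. Then
\[
 y_0=A^{n_0}y_{n_0}\prod_{n=1}^{n_0}\big(1+y_n^{\nu-1}/A\big).
\]
The product is bounded independently of $y_0$, because $y_n\ge A^{n_0-n}y_{n_0}$. Thus $n_0=\log y_0/\log A+O(1)$. For $n\ge n_0$, we have $y_{n+1}^\nu\le y_n\le(A+1)y_{n+1}^\nu$. Hence, for a constant $C'$ independent of $y_0$,
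\[
 \nu^{-i}\log2\le-\log y_{n_0+i}\le C'\nu^{-i},\qquad i\in\N_0 .
\]
It follows that
\[
 -\log\eta^{[-J-N_k]}(r_k)\asymp r_k^{p_*},\qquad
 -\log\eta^{[-P_k]}(r_{k+2})\asymp r_k^{p_*},
\]
and the constants in the second relation do not depend on $\rho$.

For $\chi(s)=\exp(s^p)-1$, we have $b^{-p}\log w(b)\to1$ as $b\to\infty$. If $p>p_*$, the terms of $S_{-J}$ therefore tend to infinity. If $p\le p_*$, then \eqref{eq:conv} holds for $\rho=C\,\id$ with $C$ large enough. The nonzero values of the input constructed in Section~\ref{sec:proof-ex} are bounded away from zero. Its finite $\chi$-energy thus places it in every Lebesgue space with finite exponent.\qed
\end{proof}

\begin{rem}
If $\kappa L\ge2$ and $A\le e^L$, the exponent in b) is exactly twice that in a). In setting (P), the jumps increase neither the norm of the state nor the distance between states. Their effect is to fold the state space, which prevents the backward continuation used in \eqref{eq:key2}. The same ISS estimate thus certifies less for an impulsive system than for a nonimpulsive one.\mer
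\end{rem}

\section{Complementary Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:comp}}

Let $\bar u$ equal $u$ where $|u|\le b$, and zero elsewhere. Let $z$ be the solution with $z(s)=\zeta$ and input $\bar u$. By \eqref{eq:iss}, $|z(t)|\le\beta(|\zeta|,\theta(s,t))+\rho(b)$.

Put $\Delta:=|x-z|$ and $\varphi:=K\chi(|u|)/w(b)$. Where $|u|>b$, we have $K|u|\le\varphi$. Hence $\dot\Delta\le L\Delta+\varphi$ almost everywhere between impulse times. At each $\tau\in\gamma\cap(s,t]$ the two inputs agree, so $\Delta(\tau)\le\eta(\Delta(\tau^-))$. With $j(\sigma):=\#(\gamma\cap(s,\sigma])$, define
\[
 Y(\sigma):=e^{L(\sigma-s)}\eta^{[j(\sigma)]}(\varepsilon),\qquad
 Q(\sigma):=1+\int_s^\sigma\frac{\varphi(\tau)}{Y(\tau)}\,d\tau .
\]
Between impulse times, $(QY)'=LQY+\varphi$. Concavity gives $\eta(cy)\le c\,\eta(y)$ for $c\ge1$. Taking $c=Q(\tau)e^{L(\tau-s)}$ at an impulse time $\tau$, we get $\eta\big(Q(\tau)Y(\tau^-)\big)\le Q(\tau)Y(\tau)$. Since $\Delta(s)\le\varepsilon=Q(s)Y(s)$, induction over the impulse times shows that $\Delta\le QY$ on $[s,t]$.

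Finally, $\eta\ge e^L\id$ implies $Y(\sigma)\ge\varepsilon e^{L\theta(s,\sigma)}$. As $M-j(t)\ge t-s$, it also implies $Y(t)\le\eta^{[M]}(\varepsilon)$. Inserting both bounds into $|x(t)|\le|z(t)|+Q(t)Y(t)$ proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:iiss}}

Write $\|u\|$ for $\|u\|_{\chi,\tilde\chi}$. We use the following immediate consequence of Theorem~3.5 of \citet{hm19b}. A family is strongly iISS with gain $(\chi,\tilde\chi)$ if there is $\alpha\in\Ki$ such that, uniformly over members, initial times and inputs,
\begin{enumerate}[i)]
\item $\alpha(|x(t)|)\le\max\{|x(t_0)|,\|u\|\}$ for all $t\ge t_0$;
\item for all $r,\epsilon>0$, there is $T$ such that $\alpha(|x(t)|)\le\epsilon+\|u\|$ whenever $|x(t_0)|\le r$ and $\theta(t_0,t)\ge T$.
\end{enumerate}

Given $M\in\N$ and $\delta>0$, set $b:=\rho^{-1}(\delta/3)$, $\varepsilon:=\eta^{[-M-1]}(\delta/3)$ and $E(M,\delta):=\min\{\tilde\chi(b),\varepsilon w(b)/K\}>0$. By Lemma~\ref{lem:comp}, if $\theta(s,t)\le M+1$ and $\|u_{(s,t]}\|\le E(M,\delta)$, then
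\begin{equation}
\label{eq:small}
 |x(t)|\le\beta\big(|x(s)|,\theta(s,t)\big)+\delta .
\end{equation}

Given $\delta$, choose $M$ with $\beta(2\delta,M-1)\le\delta$. Let $|x(t_0)|\le2\delta$ and $\|u\|\le E(M,\delta)$. By \eqref{eq:samples}, \eqref{eq:small} and induction, $|x_{iM}|\le2\delta$ for all $i$, and hence $|x(t)|\le\beta(2\delta,0)+\delta$ for all $t\ge t_0$. Thus the finite nondecreasing function $\Phi$ tends to zero at zero. It is therefore bounded above by $\alpha^{-1}$ for some $\alpha\in\Ki$, which gives i).

If $\|u\|\ge r$, then ii) follows from i). Otherwise $|x|\le\alpha^{-1}(r)$. Choose $M$ with $\beta(\alpha^{-1}(r),M-1)\le\epsilon/2$, and let $I:=\lceil r/E(M,\epsilon/2)\rceil$. One of the disjoint intervals $(s_{iM},s_{(i+1)M}]$, $0\le i<I$, carries energy at most $E(M,\epsilon/2)$. By \eqref{eq:small}, $|x|\le\epsilon$ at its right endpoint. Applying i) from that time gives ii) with $T=IM$.\qed

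\subsection{Proof of Proposition~\ref{prop:ex}}
\label{sec:proof-ex}

We construct an unbounded path $R$ that the state follows under a train of short pulses. Once the pulses are much higher than a given input, every solution driven by that input drops away from $R$ within one settling time.

\emph{The path.} Put $\delta_k:=\omega^{[-P_k]}(r_{k+2})$ and $b_k:=\rho^{-1}(r_{k+4})$. Choose $\mu_k\ge b_{k+1}$ such that $\chi(\mu_k)/\mu_k\le w(b_{k+1})+2^{-k}/(P_k\delta_k)$. By \eqref{eq:conv},
\begin{equation}
\label{eq:energy}
 \sum_k2P_k\,\frac{\delta_k}{\mu_k}\,\chi(\mu_k)<\infty .
\end{equation}
Since $\chi(\mu_k)\to\infty$, it follows that $P_k\delta_k/\mu_k\to0$. Also, $\delta_k\le4e^{-LP_k/2}r_k$. We may thus fix $k_*$ such that, for all $k\ge k_*$,
\[
 P_k\ge C_0,\qquad 2P_k\delta_k\le r_k,\qquad 2P_k\delta_k/\mu_k<2/L .
\]

Divide $[0,\infty)$ into \emph{stages} $[t_k,t_{k+1})$, $k\ge k_*$, with $t_{k_*}=0$. Stage $k$ has duration $2/L$ in setting (I), and duration $2P_k\ge2/L$ in settings (N) and (P). Divide it into $2P_k$ \emph{cells} of equal duration. In setting (I), let $\gamma$ be the set of right endpoints of all cells. In every setting, no impulse time is interior to a cell.

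Inside each cell of stage $k$, choose an open interval of duration $\delta_k/\mu_k$. Let $v:=\mu_k$ on these intervals and $v:=0$ elsewhere. Then $v=0$ on $\gamma$, and $\int_0^\infty\chi(v)<\infty$ by \eqref{eq:energy}. Define
\[
 q(t):=\frac{r_k-2P_k\delta_k}{t_{k+1}-t_k}\ \text{ on stage }k,\qquad
 R(t):=r_{k_*}+\int_0^t\big(q(\sigma)+v(\sigma)\big)\,d\sigma .
\]
Then $R$ is continuous and nondecreasing, $R(t_k)=r_k$, and $0\le q\le LR/2$.

\emph{The system.} For $t$ in stage $k$, let
\begin{align*}
 f(t,\xi,\mu)&:=\max\big\{-L\xi,\ q(t)-L|\xi-R(t)|\big\}
   +v(t)\min\Big\{1,\frac{[\,|\mu|-b_k]_+}{\mu_k-b_k}\Big\},\\
 G(t,\xi,\mu)&:=\max\big\{0,\ R(t)-\eta(|\xi-R(t)|)\big\}.
\end{align*}
These formulas are modelled on the extension formula of \citet{mcs34}. Both maps vanish at $(\xi,\mu)=(0,0)$. The map $f$ is $L$-Lipschitz in $\xi$, and its last term lies between $0$ and $|\mu|$. The map $G$ has modulus $\eta$, because a concave $\Ki$ function is subadditive. Hence Assumption~\ref{as:reg} holds with $K=1$. Since $b_k\to\infty$, $f$ is also locally Lipschitz in $\mu$ uniformly in $(t,\xi)$, so the system belongs to the class covered by Theorem~4.1 of \citet{hm19b} as well.

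Direct substitution shows that $x=R$ is a solution for $u=v$. This proves ii).

\emph{Basic estimates.} To prove i), consider a solution starting at time $s$, and put $r:=|x(s)|$. By causality, it suffices to assume that $|u|\le b$ almost everywhere on $[s,\infty)$ and to prove \eqref{eq:exiss} with $\rho(b)$ as its last term.

Along the flow, $\dot x\ge-Lx$, and $(x-R)'\le-L(x-R)$ wherever $x\ge R$. Every jump sends the state into $[0,R]$, where it then remains. Hence $[x-R]_+$ is nonincreasing and
\begin{equation}
\label{eq:tube}
 -re^{-L\vartheta(s,t)}\le x(t)\le R(t)+re^{-L\vartheta(s,t)},\qquad t\ge s .
\end{equation}
It remains to bound $x$ from above.

Let $k_b$ be the least $k\ge k_*$ with $b_k\ge b$. From time $t_{k_b}$ on, the input term in $f$ vanishes almost everywhere. For $\xi\le R/4$, we then have $f=-L\xi$, because $q\le LR/2$. For such $\xi$, we also have $G=[\xi]_+$ in setting (P), and
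\[
 0\le G\le[R-e^L(R-\xi)]_+\le e^{-L}[\xi]_+
\]
in setting (I). Since $R$ is nondecreasing, it follows that if $\sigma\ge\max\{s,t_{k_b}\}$ and $x(\sigma)\le R(\sigma)/4$, then
\begin{equation}
\label{eq:decay}
 x(t)\le[x(\sigma)]_+\,e^{-L\vartheta(\sigma,t)},\qquad t\ge\sigma .
\end{equation}

\begin{claim}
\label{cl:drop}
Let $\sigma\ge s$ lie in a stage $i\ge k_b$, and let $x(\sigma)\le2R(\sigma)$. Then $x(\sigma')\le R(\sigma')/4$ for some $\sigma'\in[\sigma,t_{i+2}]$ with $\vartheta(\sigma,\sigma')\le P_{i+1}+C_0$.
\end{claim}

\textbf{Proof of Claim~\ref{cl:drop}:}
Suppose that $x>R/4$ at all such times, and put $z:=R-x$ and $P:=P_{i+1}$. Along the flow,
\begin{equation}
\label{eq:z}
 \dot z=v+\min\{q+Lx,\ L|z|\}\ge v+L\min\{x,|z|\}\ge0 .
\end{equation}
A jump replaces $z$ by $\min\{R,\eta(|z|)\}$. This equals $\eta(|z|)$, since otherwise $x$ would become zero. As $R\le r_{i+2}$ up to time $t_{i+2}$, we reach a contradiction if $z\ge r_{i+2}$ at one of the times considered.

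In setting (I), let $\tau\le t_{i+1}$ be the first impulse time after $\sigma$, so that $z(\tau)\ge0$. The cell starting at $\tau$ belongs to a stage $j\in\{i,i+1\}$. By \eqref{eq:z}, $z\ge\delta_j$ just before that cell ends. At the $P_j$-th impulse time after $\tau$, we therefore have $z\ge\eta^{[P_j]}(\delta_j)\ge r_{i+2}$. This time is at most $t_{i+2}$, and the length of the interval from $\sigma$ to it is at most $P+1+4/L\le P+C_0$.

In settings (N) and (P), we have $\sigma+P+C_0\le t_{i+1}+2P=t_{i+2}$. Put $\delta:=\omega^{[-P]}(r_{i+2})$, so that $\delta\le\min\{\delta_i,\delta_{i+1}\}$. Every subinterval of $[t_i,t_{i+2}]$ of duration $2$ contains a full cell, so the integral of $v$ over it is at least $\delta$. We first show that $z$ reaches $\delta$.

In setting (N), $z(\sigma)\ge-r_{i+2}$, and $\dot z\ge L|z|$ while $z<0$. Hence $z(\sigma+P/2)\ge-\delta$ and $z(\sigma+P/2+4)\ge\delta$. In setting (P), the first jump makes $z$ nonnegative, and later jumps leave it unchanged. Hence $z(\sigma+h+2)\ge\delta$.

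From then on, $\dot z\ge L\min\{z,r_i/4\}$. So $z\ge r_i/4$ after a further time $P/2$ in setting (N), or $P$ in setting (P). After another $15/L$ time units, $z\ge r_{i+2}$. The total time is at most $P+C_0$, which gives the contradiction.\mer

Under the hypotheses of Claim~\ref{cl:drop}, monotonicity of $[x-R]_+$ gives $x\le r_{i+2}+r_{i+1}=6r_i$ on $[\sigma,\sigma']$. Using \eqref{eq:decay} from $\sigma'$ on, we obtain
\begin{equation}
\label{eq:after}
 x(t)\le6r_i\,e^{-L[\vartheta(\sigma,t)-P_{i+1}-C_0]_+},\qquad t\ge\sigma .
\end{equation}

\emph{Conclusion.} Let $\sigma_0$ be the first time $t\ge s$ at which $re^{-L\vartheta(s,t)}\le R(t)$. By \eqref{eq:tube}, $x(t)\le2re^{-L\vartheta(s,t)}$ for $t<\sigma_0$, which implies \eqref{eq:exiss} at those times. For $t\ge\sigma_0$, we have $x(t)\le2R(t)$. There are three cases.
\begin{enumerate}[(a)]
\item $\sigma_0<t_{k_b}$. Then $k_b>k_*$, so $b>b_{k_b-1}$ and $\rho(b)>8r_{k_b}$. On $[\sigma_0,t_{k_b}]$, we have $x\le2r_{k_b}$. Afterwards, \eqref{eq:after} with $\sigma=t_{k_b}$ gives $x\le6r_{k_b}$. Hence $x(t)\le\rho(b)$ for all $t\ge\sigma_0$.
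\item $\sigma_0=s\ge t_{k_b}$ and $r\le R(s)/4$. Then \eqref{eq:exiss} follows from \eqref{eq:decay}.
\item $\sigma_0\ge t_{k_b}$, and either $\sigma_0>s$ or $r>R(s)/4$. Let $i$ be the stage containing $\sigma_0$. Then
\[
 r_i\le R(\sigma_0)\le\min\big\{4r,\ 4e^Lre^{-L\vartheta(s,\sigma_0)}\big\}.
\]
This is immediate if $\sigma_0=s$, and otherwise follows by letting $t\uparrow\sigma_0$ in $R(t)<re^{-L\vartheta(s,t)}$. If $r\le r_k$, then $i\le k+2$, and \eqref{eq:after} with $\sigma=\sigma_0$ yields
\[
 x(t)\le24e^Lr\,e^{-L[\vartheta(s,t)-P_{k+3}-C_0]_+},\qquad t\ge\sigma_0 .
\]
\end{enumerate}
This proves i).\qed

\section{Conclusions}
\label{sec:conclusions}

Under global regularity bounds in which the jump modulus dominates the expansion of the flow, we have determined, up to constants in the ISS data, which iISS gains a strong ISS estimate guarantees. The gain at the impulse times is arbitrary. The flow gain is governed by one series involving the ISS gain, the settling time and the iterated jump modulus. For ISS estimates with polynomial overshoot, exponential decay and linear gain, the method yields exact exponents that distinguish nonimpulsive systems, Lipschitz jumps and H\"older jumps.

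These are worst-case results over classes of time-varying systems, and an individual system may admit smaller gains. For Lipschitz jumps with $1\le A<e^L$, we have found the critical exponent but not an exact series. It remains open whether time-invariant systems attain the same thresholds, and what form the test takes when the regularity bounds are only local.

\end{document}
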